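# A SHORT PROOF OF THE PICARD–QUEYRANNE NESTING THEOREM FOR 0-1 FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Picard and Queyranne maximize a ratio of two polynomials in $n$ 0-1 variables by a sequence of minimum cut problems. The numerator has non-negative coefficients; the denominator is positive at nonzero points and has non-positive nonlinear coefficients. Their main theorem says that the successive solutions, when chosen minimal, are nested. We prove it from one observation: if a solution were not contained in its predecessor, their union would have a larger ratio and no smaller a numerator than the predecessor, and so would have beaten it. The proof covers every inclusion except the first one after a start of ratio zero. In that case a two-variable example shows that the theorem as printed is false. The bound of $n$ improving steps is proved for every start.

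## 1. INTRODUCTION

Let $N=\{1,\dots,n\}$, and identify a 0-1 vector with the set $X\subseteq N$ of its nonzero coordinates. The problem studied in this note is

$$
\text{(F)}\qquad \max_{\emptyset\ne X\subseteq N}\ z(X)=\frac{f(X)}{g(X)},\qquad
f(X)=\sum_{\emptyset\ne S\subseteq X}a_S,\quad g(X)=\sum_{\emptyset\ne S\subseteq X}b_S .
$$

The assumptions are those of Picard and Queyranne [8]:

- $a_S\ge 0$ and $b_S\le 0$ whenever $|S|\ge2$;
- $g(X)>0$ and $z(X)\ge0$ whenever $X\ne\emptyset$.

Taking $X$ to be a singleton shows that all the $a_S$ are non-negative. Thus $f$ is nondecreasing, although $g$ need not be.

Picard and Queyranne solve (F) by an iteration of Dinkelbach's type [3]. Each step is a selection problem in the sense of Rhys [11] and Balinski [1], and hence a minimum cut problem. Their main result (Theorem 2 in section 2 of [8]) is that the iterates decrease under inclusion. Their proof uses four auxiliary sums of coefficients and a division into four cases. Our remarks on that proof concern the report [8]; we have not checked the journal version [9].

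Such results are now obtained from the nesting of parametric optima; see Gallo, Grigoriadis and Tarjan [5] and Granot, McCormick, Queyranne and Tardella [6]. The simplest earlier argument known to us is that of Topkis [12], which compares the increments of two objective functions. The proof below avoids this comparison by using the fact that the parameter of each subproblem is the ratio of the current solution. The two arguments are compared in section 2.

The ingredients have precedents. The union and intersection of two solutions occur in both [8] and [12]. It is standard that the union of two sets of optimal ratio is again optimal (see [2, Fact 2.3]), and that numerators decrease along Dinkelbach's iteration (see [4, Lemma 3.5] for cut ratios). Our contribution is to combine these ideas into a direct proof of nesting, and to correct the statement. No proof below relies on a cited result.

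## 2. THE 0-1 FRACTIONAL PROGRAMMING PROBLEM

**LEMMA 1:** *Let $w(X)=\sum_{\emptyset\neq S\subseteq X}c_S$, where $c_S\ge0$ for $|S|\ge2$. Then, for all $A,B\subseteq N$,*

$$w(A\cup B)\ \ge\ w(A)+w(B)-w(A\cap B).\tag{1}$$

**PROOF:** The right side counts $c_S$ once for each $S$ contained in $A$ or in $B$. Every other $S\subseteq A\cup B$ has at least two elements. ∎

**ALGORITHM** (Picard and Queyranne):

(0) Choose a nonempty set $X^0$ and put $k=0$.

(1) Maximize $w^k(X)=f(X)-z(X^k)\,g(X)$ over all $X\subseteq N$.

(2) If the maximum is zero, stop.

(3) Otherwise let $X^{k+1}$ be a minimal maximizer, increase $k$ by one and return to step (1).

Here *minimal* means that no proper subset is a maximizer. The least maximizer required in [8] has this property.

We have $w^k(\emptyset)=0$, and for nonempty $X$ the sign of $w^k(X)$ is that of $z(X)-z(X^k)$. So $w^k(X^k)=0$, the algorithm stops only at an optimal solution, and

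$$0\le z(X^0)<z(X^1)<z(X^2)<\cdots.\tag{2}$$

The nonlinear coefficients $a_S-z(X^k)b_S$ of $w^k$ are non-negative, so Lemma 1 applies to $w^k$.

The report [8] asserts that $X^{k+1}\subseteq X^k$ for all $k\ge1$. One case has to be excluded.

**ILLUSTRATION 1:** Take $f=x_1$ and $g=2x_1+x_2-2x_1x_2$. All the assumptions hold.

| $X$ | $f$ | $g$ | $z$ | $f-\frac12 g$ |
|---|---|---|---|---|
| $\{2\}$ | 0 | 1 | 0 | $-1/2$ |
| $\{1\}$ | 1 | 2 | $1/2$ | 0 |
| $\{1,2\}$ | 1 | 1 | 1 | $1/2$ |

Start from $X^0=\{2\}$. The least maximizer of $w^0=f$ is $X^1=\{1\}$. The only maximizer of $w^1=f-\frac12g$ is $X^2=\{1,2\}$, so $X^2\not\subseteq X^1$. The faulty step in [8] is case (ii), which would here make $X^1\cap X^2$ a maximizer of $w^1$.

The assertion holds in every case other than $k=1$, $z(X^0)=0$.

**THEOREM 2:** *Consecutive iterates satisfy $X^{k+1}\subseteq X^k$ for all $k\ge2$, and also for $k=1$ if $z(X^0)>0$.*

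**PROOF:** Put $A=X^k$, $B=X^{k+1}$ and $\lambda=z(X^{k-1})$, so that $z(A)>\lambda>0$ by (2). Suppose that $B\not\subseteq A$. Then $w^k(B)>w^k(A\cap B)$ by the minimality of $B$. Since $w^k(A)=0$, inequality (1) gives $w^k(A\cup B)>0$, that is,

$$z(A\cup B)>z(A).$$

Also $f(A\cup B)\ge f(A)$. Now, on sets of positive ratio,

$$w^{k-1}=f\cdot\Bigl(1-\frac{\lambda}{z}\Bigr).\tag{3}$$

Both factors are positive at $A$. On passing to $A\cup B$, the first does not decrease and the second increases. This contradicts the choice of $A$ as a maximizer of $w^{k-1}$. ∎

**Remark:** In Topkis's argument one first rescales the objective to $h_t=f/t-g$, because $g$ is not monotone. One then checks that the increments of $h_t$ are monotone in $t$. With $\mu=z(A)$, this yields the impossible chain

$$0<h_\mu(B)-h_\mu(A\cap B)\le h_\lambda(B)-h_\lambda(A\cap B)\le h_\lambda(A\cup B)-h_\lambda(A)\le0 .$$

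That argument is already short, and the saving over it lies in the ingredients rather than in the number of lines. The proof of Theorem 2 has no auxiliary family of objectives and no comparison of increments. All that passes from one subproblem to the other is the inequality $z(A\cup B)>z(A)$, and (3) turns it into a comparison of two products of positive numbers.

The consequence for which the theorem was designed remains true in the exceptional case.

**COROLLARY 3:** *From any nonempty $X^0$, the algorithm makes at most $n$ improving steps, followed by one subproblem which confirms optimality.*

**PROOF:** Let $X^1,\dots,X^m$ be the iterates after $X^0$. They are nonempty and, by (2), distinct. If they form a decreasing chain, then $m\le n$.

Otherwise Theorem 2 shows that $z(X^0)=0$ and $X^2\not\subseteq X^1$. The set $D=X^1$ is then a proper subset of $N$ which maximizes $f$. Hence $a_S=0$ for $S\not\subseteq D$, and $f(X)=f(X\cap D)$ for every $X$.

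For $2\le k<m$ we have $f(X^{k+1})<f(X^k)$, since otherwise (2) and (3) would give $w^{k-1}(X^{k+1})>w^{k-1}(X^k)$. The sets $X^2\cap D,\dots,X^m\cap D$ therefore have distinct positive values of $f$, and they are nested by Theorem 2. Thus $m-1\le|D|\le n-1$. ∎

## 3. EXTENSIONS

A set function is *supermodular* if it satisfies (1), and *submodular* if its negative does. The proof of Theorem 2 applies to such functions, whatever their coefficients.

**PROPOSITION 4:** *Let $f$ be supermodular and $g$ submodular, with $f(\emptyset)=g(\emptyset)=0$ and $g>0$ on nonempty sets. Then the iterates satisfy $X^{k+1}\subseteq X^k$ for all $k\ge1$ under either of the following conditions:*

*(a) $f$ is nondecreasing and $z(X^0)>0$;*

*(b) $g$ is nondecreasing and $z(X^0)\ge0$.*

**PROOF:** Each $w^k$ satisfies (1), because $z(X^k)\ge0$. Under (a), the proof of Theorem 2 is unchanged. Under (b), replace (3) by $w^{k-1}=g\cdot(z-\lambda)$. Again both factors are positive at $A$, the first does not decrease on passing to $A\cup B$, and the second increases. ∎

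In particular, the statement printed in [8] holds without exception when the denominator is nondecreasing.

The first half of the proof of Theorem 2 also gives a result about (F) which involves only one subproblem. *If $A\neq\emptyset$ and no superset of $A$ has a larger ratio, then $A$ contains every minimal maximizer of $f-z(A)g$.* The set $A$ need not be a parametric optimum.

**ILLUSTRATION 2:** Take $f=4x_1+2x_2+x_3$, $g=x_1+x_2+x_3$ and $A=\{1,3\}$. Since $z(N)=7/3<5/2=z(A)$, the statement applies to $A$. Yet $A$ maximizes $f-\lambda g$ for no $\lambda$, as this would require both $\lambda\le1$ and $\lambda\ge2$.

## 4. APPLICATIONS

### 4.1 The Density of a Graph

Let $G$ be a loopless graph on the node set $N$, and let $e(X)$ count the edges with both ends in $X$. The density of $G$ is

$$d(G)=\max_{X\neq\emptyset} \frac{e(X)}{|X|}.$$

Computing it is an instance of (F) with a nondecreasing denominator, so $X^1\supseteq X^2\supseteq\cdots$ for every start. The proof now takes one sentence: a failure of nesting would make $A\cup B$ both larger and denser than $A$, and would therefore give it a greater value of $|X|\,(z(X)-\lambda)$.

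### 4.2 The Pseudo-arboricity of a Graph

A *pseudo-forest* is a graph in which no component has more edges than nodes. Let $P(G)$ be the least number of pseudo-forests into which the edges of $G$ can be partitioned. Section 4.2 of [8] contains a second statement numbered Theorem 2, and it too follows from Lemma 1. We include it for completeness and claim no novelty. The assignment statement in the proof is Hakimi's orientation theorem [7], and the argument is the usual one with tight sets, in the manner of Rado [10].

**THEOREM 5:** $P(G)=\lceil d(G)\rceil$.

**PROOF:** Each component of a pseudo-forest has at most one cycle, so a pseudo-forest has at most $|X|$ edges inside any node set $X$. Hence $P(G)\ge\lceil d(G)\rceil$.

For the converse, let integers $c_v\ge0$ satisfy $e(X)\le\sum_{v\in X}c_v$ for all $X$. We show, by induction on the number of edges, that each edge can be assigned to one of its ends so that every node $v$ receives at most $c_v$ edges.

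Delete an edge $ij$, let $e'$ count the remaining edges, and put $w(X)=e'(X)-\sum_{v\in X}c_v$. Then $w\le0$, and $w<0$ on sets containing both $i$ and $j$. If $w(A)=w(B)=0$ with $i\in A$ and $j\in B$, then (1) gives $w(A\cup B)\ge0$, which is impossible. So, say, $w\le-1$ on all sets containing $i$; in particular $c_i\ge1$. Assign the edge to $i$, lower $c_i$ by one, and apply the induction hypothesis.

Now take every $c_v$ equal to $\lceil d(G)\rceil$. Using that many colours, give distinct colours to the edges assigned to each node. Within one colour, distinct edges are assigned to distinct nodes, so each colour class is a pseudo-forest. ∎

## CONCLUSION

The nesting theorem follows from inequality (1), which raises the ratio, and the factorization (3), which raises the previous objective. Under the assumptions of [8], nesting can fail only at the first inclusion after a start of ratio zero, and the bound of $n$ improving steps holds even then.
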